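# High-dimensional Bayesian Tobit regression with unknown error distribution: a centred likelihood and a Bernstein–von Mises theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tobit likelihood is in general inconsistent when the errors are not normal, and tempering does not remove the bias. We show that a change of parametrization does, provided the errors are independent of the covariates. The reverse hazard of the errors is written as a function of the average censored response. For every design and every error distribution, the resulting likelihood has an exactly unbiased score, and no other Lipschitz parametrization has this property. We derive two consequences for sparse regression with sub-Gaussian covariates, a bounded coefficient vector and an identification condition. First, a sufficiently tempered Horseshoe posterior contracts at the squared rate $s^*\log p/n$, without any density, moment or symmetry assumption on the errors. Second, an untempered posterior with a model selection prior and a spline prior satisfies a Bernstein–von Mises theorem for linear functionals, with the semiparametrically efficient variance. This result allows $s^*\log p\le n^{1/2-\gamma}$ for any $\gamma>0$. It requires a smooth design, nonzero coefficients above a multiple of $\sqrt{\log p/n}$, and a positive error density with one weak derivative and suitable tails, such as the normal, Laplace or Student $t_3$ density.

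## 1 Introduction

Responses that are recorded only above a known limit are common in economics, environmental science and medicine. The standard tool for them is the model of Tobin (1958), a normal linear regression censored at the limit. Without censoring, normality is a harmless working assumption, since least squares estimates the slopes under any error law with finite variance. With censoring, a wrong error law generally makes the likelihood inconsistent (Arabmazar and Schmidt, 1982).

The frequentist literature has answered in two ways. One is to abandon the likelihood, as in the estimators of Powell (1984) and Honoré and Powell (1994), which were extended to high dimensions by Müller and van de Geer (2016) and Pan and Xie (2023). The other is to estimate a smooth error law accurately, which gives efficient estimators in fixed dimension (Cosslett, 2004; Ding and Nan, 2011). The penalized Tobit likelihood of Jacobson and Zou (2024) assumes normal errors.

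Bayesian Tobit regression goes back to Chib (1992). Mai (2025) combined the normal Tobit likelihood with the Horseshoe prior in high dimensions and studied its fractional posterior. That paper motivates tempering by robustness and experiments with $t_3$ errors. It leaves non-normal errors and the untempered posterior as open directions. Tempering does not move the maximizer of the expected log-likelihood, so it cannot settle the first of these by itself.

For sparse regression without censoring, Chae et al. (2019) and Lee et al. (2021) proved Bernstein–von Mises theorems with an unknown symmetric error density. The likelihood expansion in the first of these papers is controlled under a condition of the form $(s^*)^5\log^3p=o(n)$. Symmetry keeps the score unbiased under a wrong density, and censoring destroys this property. We are not aware of a Bernstein–von Mises theorem for the Tobit model with unknown error law, even in fixed dimension.

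We restore unbiasedness through the parametrization. Throughout, the errors are independent of the covariates.

- Theorem 1 gives a class of Tobit likelihoods whose score is unbiased under every error law, for any sample size and design. It also shows that there are no others among Lipschitz families.
- Theorem 2 shows that one such likelihood, sufficiently tempered and combined with the Horseshoe prior restricted to a ball, gives the squared rate $s^*\log p/n$. It assumes a sub-Gaussian design and an identification condition. The errors may be discrete, skewed or Cauchy.
- Theorem 3 concerns the untempered posterior with a prior on the error law. For a smooth design, a weakly differentiable positive density with suitable tails, and $s^*\log p\le n^{1/2-\gamma}$, it gives the same rate. If the nonzero coefficients exceed a multiple of $\sqrt{\log p/n}$, credible intervals are asymptotically valid and efficient.

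Several ideas come from earlier work. Orthogonal parametrizations are due to Cox and Reid (1987). Theorem 1 is a censored counterpart of the characterization of robust pseudo-likelihoods by Gourieroux et al. (1984), and its pairwise symmetrization follows Honoré and Powell (1994). The efficient score is classical (Cosslett, 1987; Ritov and Wellner, 1988). The bias that a nuisance prior can cause was analysed by Castillo (2012). In other models, it has been reduced by building the least favourable direction into the prior (Yang et al., 2015; Ray and van der Vaart, 2020; Walker, 2023). Our observation is that, in the Tobit model, this direction integrates to a change of scale that can be computed from the covariates alone.

Section 2 presents the model, the method and the results. Section 3 discusses computation and Section 4 concludes. Proofs are in Appendix A.

## 2 Bayesian sparse Tobit regression with unknown errors

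### 2.1 Sparse Tobit model with unknown error distribution

We observe $n$ independent copies $(y_i,X_i)$ of $(y,X)$, where
$$y=\max\{X^\top\beta_0+\epsilon,\,0\},\qquad X\in\mathbb R^p .$$
The error $\epsilon$ is independent of $X$. Its distribution function $F_0$ is unknown and absorbs the intercept. Let $S_0$ be the support of $\beta_0$ and $s^*=|S_0|$. Except in Theorem 1, we assume $1\le s^*<n\le p$.

Write $d_i=\mathbb 1\{y_i>0\}$ and $e_i=y_i-X_i^\top\beta$. A working error law with density $f$ and distribution function $F$ is determined by its reverse hazard $r=f/F$, because $F(t)=\exp(-\int_t^\infty r)$. Its Tobit log-likelihood is
$$\sum_{i=1}^n\big\{d_i\log f(e_i)+(1-d_i)\log F(e_i)\big\}=\sum_{i=1}^n\Big\{d_i\log r(e_i)-\int_{e_i}^\infty r(t)\,dt\Big\}.\tag{1}$$

### 2.2 Method

Let
$$\hat A_\beta(t)=\frac1n\sum_{j=1}^n(X_j^\top\beta+t)_+ .$$
This is the average response if every unit had error $t$. Call $g:[0,\infty)\to\mathbb R$ *admissible* if it has a bounded continuous derivative and $\int_0^\infty e^g<\infty$. Then $r(t)=\exp g(\hat A_\beta(t))$ is the reverse hazard of a probability law. Substituting it in (1) gives the **centred Tobit log-likelihood**
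$$\ell_n(\beta,g)=\sum_{i=1}^n\Big\{d_i\,g(\hat A_\beta(e_i))-\int_{e_i}^\infty e^{g(\hat A_\beta(t))}\,dt\Big\}.\tag{2}$$
For large $t$ we have $\hat A_\beta(t)=t+\bar X^\top\beta$, so the construction extends the usual centring of covariates. Given the design, (2) is an exact log-likelihood. A prior on $(\beta,g)$ is therefore a joint prior on $\beta$ and the error law, and it does not use the responses.

We study two posteriors. Both restrict $\beta$ to a Euclidean ball of fixed radius $R$.

**The Horseshoe posterior.** Fix $g_\circ(u)=-u$. Let $\pi_{HS}$ be the Horseshoe prior (Carvalho et al., 2010), under which $\beta_j\sim\mathcal N(0,\lambda_j^2\tau^2)$ with independent standard half-Cauchy scales $\lambda_j,\tau$. Following Bhattacharya et al. (2019) and Mai (2025), set
$$\pi_{n,\alpha}(d\beta)\propto e^{\alpha\ell_n(\beta,g_\circ)}\,\mathbb 1\{\|\beta\|\le R\}\,\pi_{HS}(d\beta).\tag{3}$$

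**The semiparametric posterior.** Put $T=\log n$, $h=e^{-\sqrt{\log n}}$ and $\lambda=1/\log\log n$. Let $N$ be the quadratic B-spline with knots $-1,0,1,2$. Consider the cubic splines $g$ on $[0,\infty)$ with
$$g'(u)=\sum_{j\ge-1}b_jN(u/h-j),\qquad b_j=-1\ \text{ for } jh\ge T .$$
We identify $g$ with its vector of free parameters $b=(g(0),(b_j)_{jh<T})$. Let $\mathcal G_n$ be the compact convex set on which $\|b\|_\infty\le1/h$ and $\sup e^g\le1/h$. Define the penalty
$$\mathcal P(g)=\int_0^\infty\big(g'^2w_1+e^{2g}w_2\big)\,du,\qquad(w_1,w_2)(u)=\begin{cases}(u^{5/4},\,u^{-3/4}),&u\le1,\\(u^{-4},\,u^{4}),&u>1.\end{cases}$$
For $\beta$ we use a model selection prior in the style of Castillo et al. (2015), with maximal model size $k=k_n$:
$$\pi(d\beta)=\sum_{|S|\le k}p^{-100|S|}\,\mathbb 1\{\|\beta\|\le R\}\,d\beta_S\,\delta_0(d\beta_{S^c}).$$
Its normalizing constant plays no role. The prior on $b$ has density proportional to $e^{-n\lambda\mathcal P(g)}$ on $\mathcal G_n$. The ordinary posterior is then
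$$\Pi_n(d\beta,db)\propto e^{\ell_n(\beta,g)-n\lambda\mathcal P(g)}\,\mathbb 1\{b\in\mathcal G_n\}\,\pi(d\beta)\,db.\tag{4}$$

### 2.3 Theoretical results

Gradients are taken in $\beta$, with the convention that the derivative of $z_+$ is $\mathbb 1\{z>0\}$. The first result needs no assumption on the design or on $F_0$.

**Theorem 1.** *Let $X_1,\dots,X_n$ be fixed.*

*(i) For every admissible $g$ and every $F_0$, we have $\mathbb E\,\nabla\ell_n(\beta_0,g)=0$.*

*(ii) If $g$ is also concave and nonincreasing, then $\beta\mapsto\mathbb E[\ell_n(\beta,g)-\ell_n(\beta_0,g)]$ is nonincreasing along every ray from $\beta_0$, for every $F_0$.*

*(iii) Conversely, let $(r_\beta)$ be reverse hazards such that $(\beta,t)\mapsto\log r_\beta(t)$ is Lipschitz. Suppose that, for almost every $\beta_0$, the score of (1) with $r=r_\beta$ has mean zero at $\beta_0$ under every $F_0$ with a density. Then there is a function $g$ such that $r_\beta(t)=\exp g(\hat A_\beta(t))$ whenever $\hat A_\beta(t)>0$.*

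Values of $r_\beta$ on $\{\hat A_\beta=0\}$ do not affect the likelihood.

We now state conditions for random designs. The constant $B\ge1$ does not depend on $n$, and $R\ge B+1$.

**Assumption 1.** We have $\|\beta_0\|\le B$, and $\mathbb E\exp\{(v^\top X)^2/B^2\}\le2$ for all unit vectors $v$.

**Assumption 2.** There is $t_0\in[-B,B]$ with $\mathbb P(t_0\le\epsilon\le B)\ge1/B$ such that, for all unit vectors $v$,
$$\mathbb E\big[\{v^\top(X-X')\}^2\,\mathbb 1\{X\in E,\ X'\in E\}\big]\ge1/B .$$
Here $E=\{x:x^\top\beta_0+t_0\ge1/B\}$ and $X'$ is an independent copy of $X$.

Assumption 2 says that the covariates vary in all directions among units that can be uncensored. Suppose the design is centred Gaussian, and that its covariance eigenvalues and $\|\beta_0\|$ are bounded above and away from zero. Then the assumption holds for every fixed $F_0$ once $B$ is large enough.

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $\alpha_0\in(0,1)$ and $L$, depending only on $B$ and $R$, with the following property. If $0<\alpha\le\alpha_0$ and $n\ge Ls^*\log p$, then*
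$$\mathbb E\,\pi_{n,\alpha}\Big(\|\beta-\beta_0\|^2>\frac{L\,s^*\log p}{\alpha n}\Big)\le\frac Lp .$$

**Remark 1.** For fixed $\alpha$, this rate is optimal when $s^*\le p^{1-\gamma}$ for some $\gamma>0$. Indeed, censored data are a function of uncensored data, for which the minimax rate with Gaussian design and errors is $s^*\log(p/s^*)/n$ (Raskutti et al., 2011).

Efficient inference needs some regularity.

**Assumption 3.** The law $F_0$ does not depend on $n$. It has a positive, locally absolutely continuous density $f_0$ with
$$\sup_t\,(1+|t|)^4f_0(t)<\infty,\qquad\int\frac{(f_0'/f_0)^2(t)}{(1+|t|)^4}\,dt<\infty .$$

**Assumption 4.** The function $A_\beta(t)=\mathbb E(X^\top\beta+t)_+$ is $C^3$ in $(\beta,t)$ for $\|\beta-\beta_0\|\le1/B$ and $t\in\mathbb R$. Its second and third derivatives there have operator norm at most $B$.

Assumption 3 covers the normal, logistic and Laplace laws, Student laws with at least three degrees of freedom, and finite mixtures of their shifts and rescalings.

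Given Assumption 1, Assumption 4 holds for large $B$ whenever $X=X^\circ+\mathcal N(0,\Sigma)$, with independent summands and $\beta_0^\top\Sigma\beta_0$ bounded away from zero. Here $\Sigma$ may be singular and $X^\circ$ may be discrete. To check this, differentiate $A_\beta(t)=\mathbb E\,\sigma\Psi\{(t+\beta^\top X^\circ)/\sigma\}$, where $\sigma^2=\beta^\top\Sigma\beta$ and $\Psi(z)=z\Phi(z)+\Phi'(z)$.

Let $G_\beta(t)=\mathbb P(X^\top\beta+t>0)$, $M_\beta(t)=\mathbb E[X\mathbb 1\{X^\top\beta+t>0\}]$ and $\mu_\beta=M_\beta/G_\beta$, with $0/0=0$. Put
$$C_\beta(t)=\mathbb E\big[(X-\mu_\beta(t))(X-\mu_\beta(t))^\top\mathbb 1\{X^\top\beta+t>0\}\big].$$
Write $r_0=f_0/F_0$, $\psi_0=r_0'/r_0$ and $e=y-X^\top\beta_0$. The efficient score and information of the model are (Cosslett, 1987; Ritov and Wellner, 1988)
$$\tilde s=-d\,\{X-\mu_{\beta_0}(e)\}\psi_0(e)+\int_e^\infty\{X-\mu_{\beta_0}(t)\}\,r_0'(t)\,dt,\qquad\mathcal I=\int C_{\beta_0}\psi_0^2f_0\,dt.\tag{5}$$
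Given $X$, the score $\tilde s$ is a counting-process martingale integral in reversed time. Hence $\mathbb E[\tilde s\mid X]=0$ and $\mathbb E\,\tilde s\tilde s^\top=\mathcal I$.

Let $\mathcal I_0$ be the $S_0\times S_0$ block of $\mathcal I$. Define $\tilde\beta$, supported on $S_0$, by
$$\tilde\beta_{S_0}=\beta_{0,S_0}+\frac1n\,\mathcal I_0^{-1}\sum_{i=1}^n\tilde s_{i,S_0}.$$
This is the linear expansion of an efficient estimator that knows $S_0$.

**Theorem 3.** *Let Assumptions 1–4 hold. Suppose that $s^*\le k$ and $k\log p\le n^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2)$. There is a constant $L$, depending only on $B$, $R$ and $f_0$, such that the following statements hold as $n\to\infty$.*

*(i) In probability, $\Pi_n(\|\beta-\beta_0\|^2>Ls^*\log p/n)\to0$.*

*(ii) If $\min_{j\in S_0}|\beta_{0,j}|\ge L\sqrt{\log p/n}$, then $\Pi_n(\operatorname{supp}\beta=S_0)\to1$ in probability.*

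*(iii) Under the condition in (ii), let $a=a_n\neq0$ be any deterministic vector supported on $S_0$, and put $\sigma_a^2=a_{S_0}^\top\mathcal I_0^{-1}a_{S_0}$. Then, in probability,*
$$d_{TV}\Big(\Pi_n\big(\sqrt n\,a^\top(\beta-\tilde\beta)/\sigma_a\in\cdot\,\big),\ \mathcal N(0,1)\Big)\to0 .$$
*Moreover, $\sqrt n\,a^\top(\tilde\beta-\beta_0)/\sigma_a$ converges in law to $\mathcal N(0,1)$.*

Under these conditions, equal-tailed credible intervals for $a^\top\beta_0$ have asymptotically exact coverage. Their length is that of an efficient procedure that knows the support but not the error law.

**Remark 2.** The prior on $g$ oversmooths heavily, and the proof needs no polynomial rate for estimating $f_0$. By Theorem 1(i), a wrong $g$ does not bias the score for $\beta$. Consistent estimation of $\psi_0$ is then enough to obtain the efficient variance.

## 3 Implementation

The function $\hat A_\beta$ is piecewise linear, with slope $j/n$ after the $j$th smallest of the points $-X_i^\top\beta$. The integral of $e^{-\hat A_\beta}$ over an interval $[t,t']$ in that piece is
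$$\frac nj\big(e^{-\hat A_\beta(t)}-e^{-\hat A_\beta(t')}\big).$$
Given the linear predictors, $\ell_n(\beta,g_\circ)$ can therefore be evaluated exactly in $O(n\log n)$ operations.

The Horseshoe scales keep the conditional laws used by Mai (2025), and $\beta$ can be updated by a Metropolis step. For spline $g$, the likelihood requires one-dimensional quadrature. We make no claim about mixing times and report no simulations.

## 4 Conclusion

Writing the reverse hazard as a function of $\hat A_\beta$ makes the Tobit score unbiased under every error law. Under Assumptions 1 and 2, a tempered Horseshoe posterior then attains the sparse rate. Under the conditions of Theorem 3, an ordinary semiparametric posterior gives efficient credible intervals.

The results have limits. They require independence of errors and covariates, and Theorems 2 and 3 use a known bound on $\|\beta_0\|$. Theorem 3 uses a point-mass prior and is pointwise in $f_0$. Its tuning sequences were chosen for the proof rather than for finite samples.

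## Appendix A Proofs

Throughout, $\Delta=\beta-\beta_0$, $\delta=X^\top\Delta$ and $\delta_i=X_i^\top\Delta$. Positive constants $c,C$ may change from line to line. They depend on $B$ and $R$, and for Theorem 3 also on $f_0$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.

**Proof of Theorem 1.** Put
$$\hat U_i(z)=\hat A_\beta(z-X_i^\top\beta)=\frac1n\sum_j\{z+(X_j-X_i)^\top\beta\}_+ .$$
The $i$th term of (2) is $d_ig(\hat U_i(y_i))-\int_{y_i}^\infty e^{g(\hat U_i(z))}dz$. We have $e_i=\max(\epsilon_i-\delta_i,-X_i^\top\beta)$ and $d_i=\mathbb 1\{\epsilon_i-\delta_i>-X_i^\top\beta\}$. Differentiation therefore gives
$$\nabla\ell_n(\beta,g)=\frac1n\sum_{i,j}(X_i-X_j)\,H^\beta_{ij}(\epsilon_i-\delta_i),\tag{A.1}$$
where $c_{ij}=\max(-X_i^\top\beta,-X_j^\top\beta)$ and
$$H^\beta_{ij}(v)=-g'(\hat A_\beta(v))\,\mathbb 1\{v>c_{ij}\}+\int_{v\vee c_{ij}}^\infty(e^g)'(\hat A_\beta(t))\,dt .$$
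The function $\ell_n$ is locally Lipschitz in $\beta$, and its increments are the integrals of (A.1) along segments. The functions $H^\beta_{ij}=H^\beta_{ji}$ are bounded and nonrandom. At $\beta=\beta_0$, the terms $(i,j)$ and $(j,i)$ cancel in expectation, which proves (i).

For (ii), let $\beta_\tau=\beta_0+\tau\Delta$. Pairing the same terms gives
$$\mathbb E\,\Delta^\top\nabla\ell_n(\beta_\tau,g)=-\frac1{2n}\sum_{i,j}(\delta_i-\delta_j)\,\mathbb E\big[H^{\beta_\tau}_{ij}(\epsilon-\tau\delta_j)-H^{\beta_\tau}_{ij}(\epsilon-\tau\delta_i)\big].\tag{A.2}$$
If $g$ is concave and nonincreasing, both terms of $H_{ij}^{\beta_\tau}$ are nondecreasing in $v$. Every summand in (A.2) is then nonnegative, and (ii) follows.

For (iii), define the bounded function
$$D(t)=\sum_i\{\nabla\log r_\beta(t)-X_i\partial_t\log r_\beta(t)\}\,\mathbb 1\{X_i^\top\beta+t>0\}.$$
For almost every $\beta$, it is defined for almost every $t$. When $\beta_0=\beta$, the expected score is $\int\{D(v)-\int_v^\infty Dr_\beta\}\,dF_0(v)$. Hence $D(v)=\int_v^\infty Dr_\beta$ almost everywhere. Since $r_\beta$ is integrable at $+\infty$, Gronwall's inequality gives $D=0$.

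We have $1/n\le\partial_t\hat A_\beta\le1$ on $\{\hat A_\beta>0\}$. So $(\beta,t)\mapsto(\beta,\hat A_\beta(t))$ is a locally bi-Lipschitz bijection from that set onto $\mathbb R^p\times(0,\infty)$. In the new coordinates, the $\beta$-gradient of $\log r$ is $D/(n\,\partial_t\hat A_\beta)=0$ almost everywhere. Thus $\log r$ depends only on the last coordinate. ∎

**Proof of Theorem 2.** Write $Z(\beta)=\ell_n(\beta,g_\circ)-\ell_n(\beta_0,g_\circ)$. Fix $\beta\ne\beta_0$ with $\|\beta\|\le R$.

Call a pair $(i,j)$ *good* if $X_i,X_j\in E$, $|\delta_i-\delta_j|\ge c\|\Delta\|$ and $|\delta_i|\vee|\delta_j|\le C\|\Delta\|$. By Assumptions 1 and 2 and the Paley–Zygmund inequality, a pair of distinct indices is good with probability at least $c$. Let $\Omega$ be the event that there are at least $cn^2$ good pairs, that $\sum_i\delta_i^2\le Cn\|\Delta\|^2$, and that $\sum_i(X_i^\top\beta_0)^2\le Cn$. Hoeffding's inequality for U-statistics and Assumption 1 give $\mathbb P(\Omega^c)\le Ce^{-cn}$.

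On $\Omega$, take a good pair with $\delta_i>\delta_j$. Let $\epsilon\in[t_0,B]$ and $\tau\in(0,1)$. Consider the open interval of length $\min\{\tau(\delta_i-\delta_j),1/B\}$ that ends at $\epsilon-\tau\delta_j$. At its points $t$, both $t+X_i^\top\beta_\tau$ and $t+X_j^\top\beta_\tau$ are positive, and $\hat A_{\beta_\tau}(t)\le C$. So $H_{ij}^{\beta_\tau}$ has derivative $e^{-\hat A_{\beta_\tau}}\ge c$ there. Integrating (A.2) over $\tau$ gives
$$\mathbb E[Z(\beta)\mid X_1,\dots,X_n]\le-cn\|\Delta\|^2\quad\text{on }\Omega.$$

Next, $\hat A_{\beta_\tau}(t)\ge(t-n^{-1}\sum_l|X_l^\top\beta_\tau|)_+$, so
$$|H^{\beta_\tau}_{ij}|\le2+|X_j^\top\beta_\tau|+\frac1n\sum_l|X_l^\top\beta_\tau|.\tag{A.3}$$
On $\Omega$, the $i$th term of $Z(\beta)$ is thus at most $C(|\delta_i|+\|\Delta\|)$ in absolute value. Given the design, these terms are independent. Hoeffding's lemma yields
$$\mathbb E[e^{\alpha Z(\beta)}\mathbb 1_\Omega]\le\exp\{-(c\alpha-C\alpha^2)n\|\Delta\|^2\}.$$

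Dropping the negative integrals at $\beta$ shows that, on the whole sample space, $Z(\beta)\le2\sum_i(1+|\delta_i|+|X_i^\top\beta_0|)$. Hence $\mathbb Ee^{2\alpha Z(\beta)}\le e^{C\alpha n}$. The Cauchy–Schwarz inequality on $\Omega^c$ now gives, for $\alpha\le\alpha_0$,
$$\mathbb Ee^{\alpha Z(\beta)}\le e^{-c\alpha n\|\Delta\|^2}+Ce^{-cn}.\tag{A.4}$$

It remains to bound the denominator of (3), and we may assume that $p$ is large. The global scale lies in $[p^{-5},2p^{-5}]$ with probability at least $cp^{-5}$. Given such a value, each null coordinate is at most $p^{-3}$ in absolute value with probability at least $1-Cp^{-2}$. Each other coordinate has prior standard deviation in $[1,2]$ with probability at least $cp^{-5}$. It is then within $p^{-3}$ of its target with probability at least $cp^{-3}$. Therefore
$$\pi_{HS}(\|\Delta\|\le p^{-2})\ge p^{-Cs^*}.$$
On this ball, (A.3) gives $\mathbb E|Z(\beta)|\le Cn\|\Delta\|\le C/p$. By the Jensen and Markov inequalities, the integral of $e^{\alpha Z}$ over the ball is at least $e^{-1}p^{-Cs^*}$ with probability $1-C/p$.

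By (A.4) and Fubini's theorem, the expectation in the theorem is at most
$$C/p+Cp^{Cs^*}\big(p^{-cLs^*}+e^{-cn}\big).$$
This is at most $L/p$ for large $L$. ∎

**Notation for Theorem 3.** Put $\kappa=k\log p$. We write $x\lesssim x'$ if $x\le h^{-C}x'$ for a constant $C$ and all large $n$. Note that $h^{-C}=n^{o(1)}$. The dimension of $b$ is $\lesssim1$, and every $g\in\mathcal G_n$ satisfies
$$|g(u)+u|+|g'|+|g''|+|g'''|\lesssim1,\qquad e^{g(u)}\lesssim e^{-(u-T)_+}.\tag{A.5}$$

Let $l(\beta,g)$ be the log-likelihood (2) of one observation with $A_\beta$ in place of $\hat A_\beta$, and let $s(\beta,g)=\nabla l(\beta,g)$. Let $\mathcal K(\beta,g)\ge0$ be the Kullback–Leibler divergence of this working model from the truth, that is, the true expected log-likelihood minus $\mathbb E\,l(\beta,g)$. Both expectations are finite by Assumption 3 and Lemma 1. Let $g_*$, with parameter $b_*$, minimize $\mathcal K(\beta_0,g)+\lambda\mathcal P(g)$ over $\mathcal G_n$. Define
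$$\mathcal E(\beta,g)=\mathcal K(\beta,g)+\lambda\mathcal P(g)-\mathcal K(\beta_0,g_*)-\lambda\mathcal P(g_*),$$
$$\mathcal M_n=\{(\beta,g):\|\beta\|\le R,\ g\in\mathcal G_n,\ \mathcal E(\beta,g)\le n^{-1/5}\},$$
$$J=\nabla^2\mathcal K(\beta_0,g_*),\qquad\varphi=s(\beta_0,g_*)-\mathbb E[s(\beta_0,g_*)\mid X],\qquad V=\sum_{i=1}^n\varphi_i .$$
We write $\|w\|_J^2=w^\top Jw$, and $J_0$ for the $S_0\times S_0$ block of $J$.

Integrating out $\epsilon$ gives
$$\mathbb E[s(\beta,g)\mid X]=\int(M_\beta-XG_\beta)\,\mathbb 1\{X^\top\beta+t>0\}\big\{g'(A_\beta)f_0(t+\delta)-(e^g)'(A_\beta)F_0(t+\delta)\big\}\,dt.\tag{A.6}$$
The factor $(M_\beta-XG_\beta)\mathbb 1\{X^\top\beta+t>0\}$ has mean zero for each $t$. So the mean score $m(\beta,g)=-\nabla\mathcal K(\beta,g)$ vanishes at $\beta_0$ for every $g$.

By (A.5) and Assumptions 1 and 4, both $\mathcal E$ and $\nabla^2\mathcal K$ are Lipschitz in $(\beta,b)$ on $\|\Delta\|\le1/B$, with constants $\lesssim1$. On that set, therefore,
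$$\|m(\beta,g)+J\Delta\|\lesssim\|\Delta\|\,(\|\Delta\|+\|b-b_*\|).\tag{A.7}$$

**Proof of Theorem 3.** We use Lemmas 2 and 3 below. By Lemma 2, the norms $\|\cdot\|_J$ and $\|\cdot\|$ are equivalent, uniformly in $n$.

*Step 1: the linear term.* Let $\|w\|_J=1$. By Lemma 2, $w^\top\varphi$ has variance $1+o(1)$. By (A.5), its sub-exponential norm is $\lesssim1$. A third-order expansion of its moment generating function at $\pm\sqrt{x/n}$ gives
$$\mathbb P(|w^\top V|>2\sqrt{nx})\le2e^{-x},\qquad0<x\le6\kappa .$$
Take $x=3j\log p$ and a $\tfrac12$-net of size $5^j$. On a given subspace of dimension $j\le2k$, with probability at least $1-2\cdot5^jp^{-3j}$,
$$|w^\top V|\le7\sqrt{nj\log p}\,\|w\|_J\quad\text{for all }w\text{ in the subspace}.\tag{A.8}$$
With probability tending to one, (A.8) therefore holds simultaneously on:

- all coordinate subspaces of dimension at most $2k$;
- the $J$-orthogonal complement of $\mathbb R^{S_0}$ in $\mathbb R^{S\cup S_0}$, for every $|S|\le k$;
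- the lines spanned by the columns of $J_0^{-1}$.

We work on this event and on the event of Lemma 3.

*Step 2: localization.* Consider the set on which $\operatorname{supp}\beta=S_0$, $\|\Delta\|_\infty\le1/n$ and $b\in b_*+n^{-1}(\mathcal G_n-b_*)$. There $n\mathcal E\lesssim\kappa$. Under the product of $\pi$ and the uniform law on $\mathcal G_n$, this set has mass at least $\exp(-h^{-C}\kappa)$, while the total mass is at most $C$. By (A.15),
$$\Pi_n(\mathcal M_n^c)\le\exp(-n^{4/5}+n^{3/4})\to0 .$$

On $\mathcal M_n$, combine (A.15) at $\beta_0$ with (A.16) and (A.8). This gives
$$|\ell_n(\beta,g)+n\mathcal K(\beta,g)-Z_n|\lesssim\sqrt n+\sqrt{n\kappa}\,\|\Delta\| .$$
Since $\mathcal E\ge c\|\Delta\|^2$ there, the left side is at most $n\mathcal E/2+h^{-C}\sqrt n$. The same comparison of masses shows that $\Pi_n$ concentrates on $\mathcal E\lesssim n^{-1/2}$. By Lemma 2, it concentrates on
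$$\|\Delta\|\le\eta_n,\qquad\|b-b_*\|\le\eta_n,\qquad\text{where }\eta_n=n^{-1/4+\gamma/8}.$$
We restrict the posterior to this product set and condition on $b$. All further bounds are uniform in $b$.

Let $\Lambda(\beta)=\Delta^\top V-\frac n2\|\Delta\|_J^2$. Let $\beta,\beta'$ be $k$-sparse and within distance $\varrho\le\eta_n$ of $\beta_0$. By (A.7) and (A.16),
$$|\ell_n(\beta,g)-\ell_n(\beta',g)-\Lambda(\beta)+\Lambda(\beta')|\le\|\beta-\beta'\|\big\{o(\sqrt n)+h^{-C}n\eta_n\varrho\big\}+o(1).\tag{A.9}$$
We used $h^{-C}(\kappa+\sqrt{n\kappa}\,\eta_n)=o(\sqrt n)$. For the same reason, the whole bracket is $o(\sqrt n)$ when $\varrho=O(\sqrt{\kappa/n})$.

*Step 3: contraction.* If $\beta$ has support $S$, then (A.8) and (A.9) give
$$\ell_n(\beta,g)-\ell_n(\beta_0,g)\le64(|S|+s^*)\log p-\tfrac n5\|\Delta\|_J^2+1 .$$
On the cube of Step 2, the left side is at least $-1$. The cube has $\pi$-mass at least $p^{-101s^*}$. The posterior mass in (i) is therefore at most
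$$Cp^{165s^*-cLs^*}\sum_Sp^{-36|S|}+o(1).$$
This tends to zero for large $L$, which proves (i). From now on, $\|\Delta\|\le C\sqrt{\kappa/n}$.

*Step 4: selection.* Let $\hat\beta$ maximize $\Lambda$ on $\mathbb R^{S_0}$. By (A.8), $\|\hat\beta-\beta_0\|_\infty\le C\sqrt{\log p/n}$. Fix $S\ne S_0$, and put $j_+=|S\setminus S_0|$ and $j_-=|S_0\setminus S|$.

Take $\beta$ with support $S$, and $z\in[0,1/n]^{S_0\setminus S}$ extended by zeros. Let $w\in\mathbb R^{S\cup S_0}$ have the smallest $J$-norm among the vectors that agree with $\beta-\hat\beta-z$ on the symmetric difference of $S$ and $S_0$. Then $Jw$ vanishes on $S\cap S_0$, and $\|w\|\le C\sqrt{\kappa/n}$. The vector $\beta'=\beta-w$ lies in $\mathbb R^{S_0}$ and equals $\hat\beta+z$ on $S_0\setminus S$. Hence
$$\Lambda(\beta)-\Lambda(\beta')=w^\top\nabla\Lambda(\hat\beta)-n\,w^\top Jz-\tfrac n2\|w\|_J^2 .$$

The first term equals $w_\perp^\top V$, where $w_\perp$ is the component of $w$ that is $J$-orthogonal to $\mathbb R^{S_0}$. By (A.8), it is at most $7\sqrt{nj_+\log p}\,\|w\|_J$. The second term is $o(\sqrt n)\|w\|$. For large $L$, the condition in (ii) gives $n\|w\|^2\ge j_-L^2\log p/4$. So (A.9) yields
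$$\ell_n(\beta,g)-\ell_n(\beta',g)\le(64j_+-cL^2j_-)\log p+2 .$$

For fixed $z$ and $\beta_{S\setminus S_0}$, the map $\beta_{S\cap S_0}\mapsto\beta'_{S\cap S_0}$ is a translation. Exponentiate the last inequality, integrate over $\beta_S$ and average over $z$. The averaging costs a factor $n^{j_-}$, and $\beta_{S\setminus S_0}$ ranges over a set of volume at most one. The posterior mass of $S$, relative to that of $S_0$, is thus at most
$$Cp^{-36j_+-(cL^2-101)j_-}.$$
There are at most $p^{j_++j_-}$ sets with given $(j_+,j_-)$. Summing over $S\ne S_0$ proves (ii).

*Step 5: the normal limit.* We now work in $\mathbb R^{S_0}$. Put $\sigma^2=a^\top J_0^{-1}a$, $w=J_0^{-1}a/\sigma$ and $W=w^\top V/\sqrt n$. Write
$$\beta=\beta'+zw/\sqrt n,\qquad z=\sqrt n\,a^\top\Delta/\sigma .$$
Then $\|w\|_J=1$ and $w^\top J(\beta'-\beta_0)=0$, so $\Lambda(\beta)-\Lambda(\beta')=zW-z^2/2$. Lyapunov's theorem and the moment bounds of Step 1 show that $W$ converges in law to $\mathcal N(0,1)$.

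The posterior concentrates on the product set $\{\|\beta'-\beta_0\|\le C\sqrt{\kappa/n},\ |z|\le C\sqrt\kappa\}$, on which $\pi$ is flat. By (A.9), the conditional density of $z$ given $(\beta',b)$ is there proportional to
$$\exp\{zW-z^2/2+o(1)(1+|z|)\},$$
uniformly in $(\beta',b,z)$. Since $\kappa\to\infty$, the law of $z$ is within $o_P(1)$ of $\mathcal N(W,1)$ in total variation.

Finally, Lemma 2 gives $\sigma/\sigma_a\to1$ and $W-\sqrt n\,a^\top(\tilde\beta-\beta_0)/\sigma_a\to0$ in $L^2$. This proves (iii). ∎

### A.1 Lemmas

The lemmas are stated under the hypotheses of Theorem 3, without the lower bound on the nonzero coefficients. Put $\varpi(t)=(1+t_+)^{-4}$.

**Lemma 1.** *Let $\|\Delta\|\le1/B$, and omit the subscript $\beta$.*

*(a) We have $|A(t)-t_+|\le C$ and $G(t)\le2e^{-ct_-^2}$. Moreover, $cG^{3/2}\le A\le C(1+t_+)G^{9/10}$.*

*(b) For unit vectors $v,w$, the variable $Y_t=w^\top\{X-\mu(t)\}\mathbb 1\{X^\top\beta+t>0\}$ satisfies $\|Y_t\|_2+\|Y_t\,v^\top X\|_2\le CG(t)^{7/16}$.*

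*(c) We have $|\log f_0|+|\log r_0|\le C(1+|t|)^{5/2}$ and $r_0\le C(1+t_-)^4\varpi$. For every $c>0$, the following functions are integrable:*
$$|f_0'|,\qquad f_0'^2/\varpi,\qquad\psi_0^2\,\varpi\,e^{-ct_-^2},\qquad|r_0'|\,e^{-ct_-^2}.$$

*Proof.* By Hölder's inequality, the integral of any fixed power of a sub-Gaussian variable over an event of probability $G$ is at most $C_\eta G^{1-\eta}$, for each $\eta>0$. Together with Assumption 1, this gives (b) and all of (a) except the lower bound on $A$.

Since $G'\ge0$ and $|G''|\le B$, we have $G\ge G'^2/(2B)$. Thus $\sqrt G$ is Lipschitz, and $A(t)=\int_{-\infty}^tG\ge cG(t)^{3/2}$.

For (c), Assumption 3 and the Cauchy–Schwarz inequality give
$$|\log f_0(t)-\log f_0(t')|\le C(1+|t|\vee|t'|)^2\,|t-t'|^{1/2}.$$
This bounds $|\log f_0|$. Integrating $f_0$ over $[t-(1+|t|)^{-4},t]$ also gives $F_0(t)\ge cf_0(t)(1+|t|)^{-4}$. Moreover, $r_0\ge f_0$ everywhere and $r_0\le Cf_0$ on $[0,\infty)$. The pointwise bounds follow. The integrability statements follow from them, Assumption 3 and the identity $\psi_0=f_0'/f_0-r_0$. ∎

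**Lemma 2.** *The eigenvalues of $\mathcal I$ lie in $[c,C]$, and*
$$\|J-\mathcal I\|_{\rm op}\to0,\qquad\sup_{\|w\|=1}\|w^\top(\varphi-\tilde s)\|_2\to0 .$$
*For large $n$, every $(\beta,g)\in\mathcal M_n$ satisfies $c\|\Delta\|^2\le\mathcal E(\beta,g)$ and $\|b-b_*\|^2\lesssim\mathcal E(\beta,g)$.*

*Proof.* The upper bound on $\mathcal I$ follows from Lemma 1. By Assumption 2, the eigenvalues of $C_{\beta_0}(t)$ are at least $c$ for $t\ge B$. On $[B,\infty)$ the function $r_0$ is positive and integrable, hence not constant. This gives the lower bound.

For the other claims, it suffices to argue along a further subsequence of any given subsequence. The laws of $X^\top\beta_0$ are uniformly sub-Gaussian and have densities bounded by $B$. We may thus assume that $G_{\beta_0}\to G_\infty$ and $A_{\beta_0}\to A_\infty$ uniformly. On $(0,\infty)$, define
$$g_0=\log r_0\circ A_{\beta_0}^{-1},\qquad g_\infty=\log r_0\circ A_\infty^{-1}.$$

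*Step 1: approximation.* By Lemma 1, the point $t=A_{\beta_0}^{-1}(u)$ satisfies $|t|\le C\sqrt{\log(e/u)}$ for $u\le1$, and $|t-u|\le C$ for $u\ge1$.

The first part of $\mathcal P(g_0)$ equals $\int_{G_{\beta_0}>0}\psi_0^2\,w_1(A_{\beta_0})/G_{\beta_0}\,dt$. Its integrand is at most $C\psi_0^2G_{\beta_0}^{1/8}\varpi$. The integrand of the second part is at most $Cu^{-3/4}\log^4(e/u)$ for $u\le1$, and at most $Cu^{-4}$ for $u>1$. Dominated convergence gives $\mathcal P(g_0)\to\mathcal P(g_\infty)\le C$.

Let $\bar g$ be the continuous function that equals $g_0$ on $[1/T,T]$, is constant to the left of this interval, and has slope $-1$ to the right. Let $\tilde g$ be the spline with $\tilde g(0)=\bar g(0)$ whose coefficient $b_j$ is the average of $\bar g'$ over $[jh,(j+1)h]$. Since $\int_{1/T}^Tg_0'^2\le CT^4$, we have
$$\tilde g\in\mathcal G_n,\qquad\|\tilde g-\bar g\|_\infty\le CT^2\sqrt h .$$
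On $u\ge1/(2T)$, the weight $w_1$ changes by a factor $1+o(1)$ over distances $O(h)$. Jensen's inequality and the preceding bounds give $\mathcal P(\tilde g)\le\mathcal P(g_0)+o(1)$.

With $f_0$ and $F_0$ evaluated at $A_{\beta_0}^{-1}(u)$, a change of variables gives
$$\mathcal K(\beta_0,g)=\int_0^\infty\{(g_0-g)f_0-f_0+e^gF_0\}\,du.\tag{A.10}$$
Take $g=\tilde g$. By Lemma 1(c), the ranges $(0,1/T)$, $[1/T,T]$ and $(T,\infty)$ contribute at most $C(\log T)^2/T$, $CT^2\sqrt h$ and $CT^{-1/2}$ respectively. Thus $\mathcal K(\beta_0,\tilde g)=o(\lambda)$.

*Step 2: convergence of near-minimizers.* Take any sequence $(\beta_n,g_n)\in\mathcal M_n$. Comparison with $\tilde g$ gives
$$\mathcal K(\beta_n,g_n)\to0,\qquad\limsup\mathcal P(g_n)\le\mathcal P(g_\infty).\tag{A.11}$$
Let $F_n$ have reverse hazard $e^{g_n\circ A_{\beta_n}}$. By Pinsker's inequality, for each $t$,
$$\mathbb E\big[\,|F_0(t+\delta)-F_n(t)|\,\mathbb 1\{X^\top\beta_n+t>0\}\big]\to0.\tag{A.12}$$

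Let $\delta'=X'^\top\Delta$, and let $t_1$ be a large constant. With probability at least $c$, we have $|\delta-\delta'|\ge c\|\Delta\|$ while $|\delta|$, $|\delta'|$, $|X^\top\beta_n|$ and $|X'^\top\beta_n|$ are all less than $t_1$. The density $f_0$ is bounded below on $[0,2t_1]$. Applying (A.12) at $t_1$ to both $X$ and $X'$ shows that $\|\Delta\|\to0$.

It then follows from (A.12) that $F_n(t)\to F_0(t)$ whenever $G_\infty(t)>0$. So $\int_t^{t'}e^{g_n\circ A_{\beta_n}}\to\int_t^{t'}r_0>0$ for such $t$ and all $t'>t$. By (A.11), the functions $g_n$ are equicontinuous on compact subsets of $(0,\infty)$. Hence $g_n\to g_\infty$ locally uniformly.

The pairs $(g_n',e^{g_n})$ therefore converge weakly to $(g_\infty',e^{g_\infty})$ in $L^2(w_1)\times L^2(w_2)$. Their squared norm is $\mathcal P(g_n)$. By (A.11), the convergence is strong.

*Step 3: return to the error scale.* Keep $g_n$ as in Step 2, and let $\beta$ now be any sequence with $\|\Delta\|\to0$. Then $A_\beta\to A_\infty$ and $G_\beta\to G_\infty$ uniformly. Put $r=e^{g_n\circ A_\beta}$ and $\psi=r'/r$. We claim that
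$$\int(\psi-\psi_0)^2\,G_\beta^{7/8}\,\varpi\,dt+\int|r'-r_0'|\,G_\beta^{3/8}\,dt\to0.\tag{A.13}$$

Fix a small $\eta>0$. On the interval $\{\eta\le A_\infty\le1/\eta\}$, the maps $A_\beta$ converge in $C^1$ and their derivatives are bounded below. Both integrals over this interval tend to zero. This follows by changing variables and approximating $g_\infty'$ in $L^2$ by a continuous function.

By Lemma 1(a), with $u=A_\beta(t)$,
$$G_\beta^{15/8}\varpi\le Cw_1(u),\qquad G_\beta^{3/8}\le C\sqrt{w_1(u)w_2(u)} .$$
Outside the interval, the contributions of $\psi$ and $r'$ are thus at most
$$C\int_{u\notin[2\eta,\,1/(2\eta)]}(g_n'^2w_1+e^{2g_n}w_2)\,du .$$
By strong convergence, the upper limit of this expression tends to zero with $\eta$. The contributions of $\psi_0$ and $r_0'$ also vanish in this limit, by Lemma 1(a), (c) and dominated convergence. This proves (A.13).

*Step 4: the score.* The score $s(\beta_0,g)$ is given by the formula for $\tilde s$ in (5), with $(\psi,r')$ in place of $(\psi_0,r_0')$. For unit $w$, Lemma 1(b) and Minkowski's inequality give
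$$\|w^\top\{s(\beta_0,g_n)-\tilde s\}\|_2\le C\Big\{\int(\psi-\psi_0)^2G_{\beta_0}^{7/8}\varpi\Big\}^{1/2}+C\int|r'-r_0'|G_{\beta_0}^{3/8}\to0 .$$
We may take $g_n=g_*$. Since $\mathbb E[\tilde s\mid X]=0$, the claim about $\varphi$ follows.

Now let $\Delta\ne0$ tend to zero, and put $\zeta_t=Y_t\,\delta/\|\Delta\|$. In the expectation of (A.6), we may subtract $f_0(t)$ and $F_0(t)$ from $f_0(t+\delta)$ and $F_0(t+\delta)$. This gives
$$-\frac{w^\top m(\beta,g_n)}{\|\Delta\|}=\int_0^1\!\!\int\mathbb E\big[\zeta_t\{\psi(t)f_0'(t+\tau\delta)-r'(t)f_0(t+\tau\delta)\}\big]\,dt\,d\tau .$$
By Lemma 1(b), $\|\zeta_t\|_2\le CG_\beta(t)^{7/16}$.

Translation is continuous in $L^2(1/\varpi)$, and translation by $x$ has norm at most $(1+|x|)^2$ on this space. Hence
$$\sup_{0\le\tau\le1}\mathbb E\int\frac{\{f_0'(t+\tau\delta)-f_0'(t)\}^2}{\varpi(t)}\,dt\to0 .$$
Also, $f_0$ is bounded and uniformly continuous. By the Cauchy–Schwarz inequality and (A.13), we may first delete the shifts $\tau\delta$ and then replace $(\psi,r')$ by $(\psi_0,r_0')$. Each change costs $o(1)$, uniformly in $w$.

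Now $\psi_0f_0'-r_0'f_0=\psi_0^2f_0$ and $\mathbb E\zeta_t=w^\top C_\beta(t)\Delta/\|\Delta\|$. For each $t$, we have $\|C_\beta(t)-C_{\beta_0}(t)\|_{\rm op}\to0$. When $G_\infty(t)>0$, this holds because the two events differ with probability tending to zero. When $G_\infty(t)=0$, it holds because $\|C_\beta\|_{\rm op}\le CG_\beta^{7/8}$. Dominated convergence yields
$$\|m(\beta,g_n)+\mathcal I\Delta\|=o(\|\Delta\|).\tag{A.14}$$

*Step 5: conclusion.* Compare (A.14) with (A.7), taking $g_n=g_*$ and arbitrary $\Delta$ of norm $1/n$. This gives $\|J-\mathcal I\|_{\rm op}\to0$.

Since (A.14) holds along all such sequences, it can be integrated along segments. For large $n$, uniformly on $\mathcal M_n$,
$$\mathcal E(\beta,g)\ge c\|\Delta\|^2+\mathcal E(\beta_0,g).$$
By (A.10), $\mathcal K(\beta_0,\cdot)$ is convex. The inequality $\mathcal E(\beta_0,(g+g_*)/2)\ge0$ therefore implies
$$\mathcal E(\beta_0,g)\ge\frac\lambda2\int\big\{(g'-g_*')^2w_1+(e^g-e^{g_*})^2w_2\big\}\,du .$$
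On the right half of each knot interval in $[0,T+1]$, we have $1/w_1\lesssim1$, and the three active B-splines are linearly independent. Hence the coefficients of $g'-g_*'$ have squared norm $\lesssim\mathcal E(\beta_0,g)$. By Step 2, $g$ and $g_*$ are bounded below on $[1,2]$. The second term of the integral then gives the same bound for $\{g(0)-g_*(0)\}^2$. ∎

**Lemma 3.** *There is a random variable $Z_n$ such that the following bounds hold with probability tending to one. They are uniform over $g\in\mathcal G_n$ and over $k$-sparse $\beta,\beta'$ of norm at most $R$. First,*
$$|\ell_n(\beta,g)+n\mathcal K(\beta,g)-Z_n|\lesssim\sqrt{n\kappa},\qquad|\ell_n(\beta_0,g)+n\mathcal K(\beta_0,g)-Z_n|\lesssim\sqrt n.\tag{A.15}$$
*Second, if $\varrho=\|\beta-\beta_0\|\vee\|\beta'-\beta_0\|\le1/B$, then*
$$\begin{aligned}&\big|\ell_n(\beta,g)-\ell_n(\beta',g)+n\{\mathcal K(\beta,g)-\mathcal K(\beta',g)\}-(\beta-\beta')^\top V\big|\\&\qquad\lesssim\|\beta-\beta'\|\big\{\kappa+\sqrt{n\kappa}\,(\varrho+\|b-b_*\|)\big\}+n^{-1}.\end{aligned}\tag{A.16}$$

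*Proof.* Fix $\beta$, $g$, a unit vector $w$ and $2\le q\le\sqrt n$. Let $v=\Delta/\|\Delta\|$, with $v=0$ if $\Delta=0$. Put
$$\xi_i=1+|X_i^\top w|+|X_i^\top v|+|X_i^\top\beta_0|,\qquad\bar\xi=\Big(\frac1n\sum_i\xi_i^2\Big)^{1/2}.$$
Sub-Gaussian tails give $\|\bar\xi\|_{3q}\le C$ and $\mathbb E\exp\{c\sum_i(\xi_i-C\sqrt{\log n})_+^2\}\le C$. Consequently,
$$\Big\|\Big(\sum_i\xi_i^4\Big)^{1/2}\Big\|_{3q}\le C(\sqrt n\log n+q)\lesssim\sqrt n.\tag{A.17}$$

Let $\hat G_\beta$ and $\hat M_\beta$ be the empirical versions of $G_\beta$ and $M_\beta$, and set
$$\rho=\sup_t\big\{|\hat G_\beta-G_\beta|+|w^\top(\hat M_\beta-M_\beta)|+|\beta^\top(\hat M_\beta-M_\beta)|\big\}.$$
Symmetrize, and order the observations by $X_i^\top\beta$. The inequalities of Lévy and Khintchine then give $\|\rho\|_{3q}\le C\sqrt{q/n}$. The identity $(x+t)_+-t_+=x\int_0^1\mathbb 1\{\tau x+t>0\}\,d\tau$ shows that $\sup_t|\hat A_\beta-A_\beta|\le\rho$.

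*Values.* By (A.5), replacing $\hat A_\beta$ by $A_\beta$ changes the $i$th term of $\ell_n$ by $\lesssim\rho\,\bar\xi\,\xi_i$. Also, $|l_i(\beta,g)+y_i|\lesssim\xi_i$. Let $Z_n$ be $n$ times the true expected log-likelihood, minus $\sum_i(y_i-\mathbb Ey)$. Then
$$\|\ell_n(\beta,g)+n\mathcal K(\beta,g)-Z_n\|_q\lesssim\sqrt{nq}.\tag{A.18}$$

*Scores.* Suppose that $\|\Delta\|\le1/B$, and let $\hat s_i$ be the gradient of the $i$th term of $\ell_n$. With $U(z)=A_\beta(z-X_i^\top\beta)$,
$$s_i(\beta,g)=d_i\,g'(U(y_i))\nabla U(y_i)-\int_{y_i}^\infty(e^g)'(U(z))\nabla U(z)\,dz .$$
The same formula with $\hat U_i$ gives $\hat s_i$. By (A.5), for every value of $y_i$,
$$|w^\top\{\hat s_i(\beta,g)-s_i(\beta,g)\}|\lesssim\rho\,\bar\xi\,\xi_i^2,\qquad|w^\top\{s_i(\beta_0,g)-s_i(\beta_0,g_*)\}|\lesssim\xi_i^2\|b-b_*\| .$$

We also have $|w^\top\{s_i(\beta,g)-s_i(\beta_0,g)\}|\lesssim\xi_i^2\|\Delta\|$. To see this, differentiate along $v$. First derivatives of $U$ in the directions $w$ and $v$ are at most $C\xi_i\sqrt{G_\beta}$, and $\int e^{g(A_\beta)}G_\beta\,dt=\int e^g\,du\lesssim1$. By Assumption 4, $|w^\top\nabla^2U\,v|\le C\xi_i^2$. The integral of $|w^\top\nabla^2U\,v|$ over $z$ is at most
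$$\mathbb E\big[\,|w^\top(X'-X_i)|\,|v^\top(X'-X_i)|\ \big|\ X_i\big]\le C\xi_i^2 .$$

Let $n\hat m$ be the expectation of $\nabla\ell_n(\beta,g)$ given the design. Given the design, the variables $w^\top\{\hat s_i(\beta,g)-s_i(\beta_0,g_*)\}$ are independent and bounded as above. Hoeffding's inequality, Hölder's inequality and (A.17) yield
$$\|w^\top\{\nabla\ell_n(\beta,g)-V-n\hat m\}\|_q\lesssim q+\sqrt{nq}\,(\|\Delta\|+\|b-b_*\|).\tag{A.19}$$

The vector $\hat m$ is the sample average of (A.6), with hats on $A_\beta$, $G_\beta$ and $M_\beta$. For every $t$,
$$\sum_i(\hat M_\beta-X_i\hat G_\beta)\,\mathbb 1\{X_i^\top\beta+t>0\}=0 .$$
So we may again subtract $f_0(t)$ and $F_0(t)$. The resulting differences have $L^1(dt)$ norm at most $C|\delta_i|$. Removing the hats then changes $w^\top\hat m$ by $\lesssim\rho\,\bar\xi^2\|\Delta\|$.

What remains is an average of independent variables with mean $w^\top m(\beta,g)$, each of absolute value $\lesssim\xi_i^2\|\Delta\|$. By symmetrization and (A.17),
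$$\|w^\top\{\hat m-m(\beta,g)\}\|_q\lesssim\sqrt{q/n}\,\|\Delta\| .$$
Thus (A.19) also holds with $m(\beta,g)$ in place of $\hat m$. Integrate along the segment from $\beta'$ to $\beta$ and apply Minkowski's inequality. The $L^q$ norm of the left side of (A.16) is then
$$\lesssim\|\beta-\beta'\|\{q+\sqrt{nq}\,(\varrho+\|b-b_*\|)\}.\tag{A.20}$$

*Uniformity.* With probability tending to one, $\max_i\|X_i\|\le p^2$. The left sides of (A.15) and (A.16) are then $p^C$-Lipschitz in $(\beta,\beta',b)$. Take a net of the parameter set with mesh $p^{-C-2}$. Its log-cardinality is $\lesssim\kappa$. Let $q$ be this log-cardinality plus $\log n$, so that $q\le\sqrt n$ for large $n$. Markov's inequality in (A.18) and (A.20), with a union bound over the net, proves (A.16) and the first part of (A.15).

At $\beta=\beta_0$, the Lipschitz constant in $b$ is $\lesssim\sum_i(1+|X_i^\top\beta_0|)$, which is $O_P(n)$. A net in $b$ of mesh $n^{-2}$ therefore suffices, and we may take $q\lesssim1$. This gives the second part of (A.15). ∎
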